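# Maximum Likelihood and Shear in Independent Component Analysis: the Dimensions 1, 2, 4 and 8

Claude

*Autonomous unpublished manuscript*

**Abstract**

MacKay (1999) showed that for two sources with a common symmetric density, the maximum likelihood solution of ICA with a tanh nonlinearity contains no shear. Its outputs are exactly uncorrelated even when the sources are not separated. This paper first shows that the same is true of $n$ sources if and only if $n$ is 1, 2, 4 or 8. More generally, $k$ nonlinear units are always uncorrelated if and only if $k$ is at most the Radon–Hurwitz number of $n$. The threshold is the same for every non-polynomial nonlinearity in a broad class.

Second, it is shown that shear occurs for ordinary data. With three light-tailed sources, such as uniform ones, every local maximum of the likelihood has correlated outputs.

Third, under a mild condition on the cumulants of the sources, the total log likelihood gained by shear and the sum of all squared correlations are shown to stay bounded as $n\to\infty$.

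## 1 Shear

Independent component analysis fits the model $\mathbf x=\mathbf V\mathbf s$ by maximizing the likelihood of the unmixing matrix $\mathbf W$, using an assumed source density $q$ (Bell and Sejnowski 1995; MacKay 1999). The true density is seldom $q$, and the maximum need not separate the sources.

MacKay's proof that two heavy-tailed sources are separated begins with a step, his section 4.1.1, that makes no use of the tails. For two sources with *any* common symmetric density, the best $\mathbf{WV}$ is a multiple of an orthogonal matrix. So maximum likelihood may fail to separate, but it cannot fail to decorrelate. For which numbers of sources is this so?

The question bears on a choice made in most implementations. Orthogonal methods whiten the data and then search over rotations only (Everson and Roberts 1999; Ablin *et al.* 2018). Given a free overall gain, they can reach the maximum of the likelihood exactly when some maximum has no shear. Cardoso (2003; 2022) has explained that the unconstrained objective trades decorrelation against non-Gaussianity, so at a non-separating maximum one would expect some correlation to remain.

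Most work on a mismatched $q$ concerns separation: the stability of the separating solution (Amari *et al.* 1997; Forré 2026), conditions on the tails that guarantee it (Benveniste *et al.* 1980; Palmer *et al.* 2010), and spurious maxima (Ge and Ma 2010). Saito (2003) compares the best orthogonal and the best volume-preserving bases for a particular spike process. The closest earlier result that I know of is MacKay's, which is the case $n=2$.

This paper has three parts, which follow the definitions in section 2. First, the cases in which zero shear is always best are determined. Second, an explicit family of sources that produce shear is given. Third, the amount of shear is bounded independently of the dimension.

## 2 The likelihood function

### 2.1 The model and the sources

Write $q(a)\propto e^{-G(a)}$, so that the nonlinearity of the learning algorithm is $\phi=-G'$. We assume throughout that:

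1. $G$ is even and continuous, $G(0)=0$, and $e^{-G}$ is integrable;
2. on $(0,\infty)$, $G$ is continuously differentiable and $aG'(a)$ is nondecreasing;
3. $|G'(a)|\le \text{const}\,(1+|a|)^{d-1}$ for some $d\ge2$.

Examples are the tanh nonlinearity with any gain, the step function and the Student model, all with $d=2$.

Since $aG'(a)\to0$ at the origin, $G\ge0$. Integrability forces $aG'(a)\ge\alpha$ for some $\alpha>1$ and all large $a$. Hence

$$G(a)\ge\alpha\log|a|-\text{const}.\tag{1}$$

The true sources $s_1,\dots,s_n$ are independent. A *source density* will always mean a bounded even density with unit variance and finite $d$th moment. We work with the expected log likelihood, and we may take $\mathbf V=\mathbf I$. The rows of $\mathbf W$ are $\mathbf w_i$ and the outputs are $a_i=\mathbf w_i\cdot\mathbf s$.

We allow a model in which $k$ latent variables have density $q$ and the other $n-k$ are standard Gaussian (Risk *et al.* 2019). Ordinary ICA is the case $k=n$. By Hadamard's inequality, the best Gaussian rows form an orthonormal basis of the orthogonal complement of the other rows. They contribute a constant, so we drop them. This leaves a $k\times n$ matrix $\mathbf W$ of rank $k$, with

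$$L(\mathbf W)=\tfrac12\log\det(\mathbf W\mathbf W^{\mathsf T})-\sum_{i=1}^k\mathrm E\,G(\mathbf w_i\cdot\mathbf s).\tag{2}$$

The outputs are uncorrelated when the rows are orthogonal. We call $\mathbf W$ *shearless* if $\mathbf W\mathbf W^{\mathsf T}\propto\mathbf I$. 'Maximum' means global maximum unless stated otherwise.

### 2.2 One unit at a time

Let $\mathbf C$ be the correlation matrix of the outputs, and define

$$f(\mathbf w)=\log|\mathbf w|-\mathrm E\,G(\mathbf w\cdot\mathbf s).\tag{3}$$

By dominated convergence, $f$ is continuously differentiable for $\mathbf w\ne0$. Equation (2) becomes

$$L(\mathbf W)=\sum_i f(\mathbf w_i)+\tfrac12\log\det\mathbf C,\tag{4}$$

which is a version for fixed $q$ of the decomposition in Cardoso (2003). The last term is at most zero, with equality only when $\mathbf C=\mathbf I$.

**Lemma 1** *(i) There is a constant $c_0$, depending only on $G$ and on a bound for the source densities, such that*

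$$f(\mathbf w)\le\min\{\log|\mathbf w|,\ c_0-(\alpha-1)\log|\mathbf w|\}.\tag{5}$$

*Both $f$ and $L$ attain their maxima.*

*(ii) If a local maximum of $L$ has orthogonal rows, then $\nabla f(\mathbf w_i)=0$ for every $i$.*

**Proof:** The first bound in (5) holds because $G\ge0$. If independent variables have densities bounded by $D$ and $\mathbf u$ is a unit vector, then $\mathbf u\cdot\mathbf s$ has density at most $\sqrt2D$ (Rudelson and Vershynin 2015, theorem 1.2). So $\mathrm E\log|\mathbf u\cdot\mathbf s|\ge-2\sqrt2D$, and (1) gives the second bound. By (4) and (5), the superlevel sets of $f$ and of $L$ are compact.

For (ii), $\log\det\mathbf C$ is at its maximum, so its gradient with respect to $\mathbf W$ vanishes. ∎

## 3 When is zero shear best?

Call real orthogonal $N\times N$ matrices $\mathbf P_1,\dots,\mathbf P_k$ a *Hurwitz–Radon family* if

$$\mathbf P_i^{\mathsf T}\mathbf P_j+\mathbf P_j^{\mathsf T}\mathbf P_i=0\qquad(i\ne j).\tag{6}$$

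If $N$ is $2^{4a+b}$ times an odd number, with $0\le b\le3$, define $\rho(N)=8a+2^b$. Thus $\rho(N)=1,2,4,8,9,10,\dots$ for $N=1,2,4,8,16,32,\dots$

We use two classical facts. A family of $k$ such matrices exists if and only if $k\le\rho(N)$ (Radon 1922; Hurwitz 1923). When it exists, it can be chosen to consist of signed permutation matrices (Geramita and Pullman 1974).

Let the sources be divided into groups of sizes $n_1,\dots,n_\ell$. Source $j$ belongs to group $g(j)$, and all the sources in group $g$ have the same density $p_g$.

**Theorem 1** *Let $n_0=\gcd(n_1,\dots,n_\ell)$ and $1\le k\le n$.*

*(a) If $k\le\rho(n_0)$ then, whatever the source densities $p_g$, every maximum of $L$ has uncorrelated outputs, and some maximum is shearless.*

*(b) If $k>\rho(n_0)$ and $G$ is not a polynomial, then there are source densities $p_g$ for which every maximum of $L$ has correlated outputs. They can be chosen smooth, log-concave, and arbitrarily close to the Gaussian in total variation.*

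Comment: $\rho(n)=n$ only for $n=1,2,4,8$. So for ordinary ICA with a non-polynomial $G$, **zero shear is best for every common source density if and only if there are 1, 2, 4 or 8 sources.** With sixteen identically distributed sources, nine units are always uncorrelated and ten need not be. If the number of sources is odd, or one source has a density of its own, two units can already be correlated.

### 3.1 Proof of (a)

Take a Hurwitz–Radon family of $k$ signed permutation matrices of order $n_0$, and repeat each along the diagonal to make an $n\times n$ matrix $\mathbf P_i$. With the sources listed group by group, these matrices only change signs and permute sources within groups. Hence $f(\mathbf P_i\mathbf w)=f(\mathbf w)$.

Let $\mathbf w^*$ maximize $f$. By (6), the vectors $\mathbf P_i\mathbf w^*$ are orthogonal and of equal length. The matrix with these rows is therefore shearless, and it has $L=kf(\mathbf w^*)$. By (4), every $\mathbf W$ has

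$$L(\mathbf W)\le kf(\mathbf w^*)+\tfrac12\log\det\mathbf C.$$

So our matrix is a maximum, and every maximum has $\mathbf C=\mathbf I$. ∎

### 3.2 Proof of (b)

The failure of this construction is not enough to prove (b). An uncorrelated maximum might have rows that are unrelated by any symmetry, or that are only stationary points of $f$. We must exclude all such matrices.

Since $\rho(N)$ is an increasing function of the power of 2 in $N$, the hypothesis says that $k>\rho(n_g)$ for some group $g$.

A *frame* will mean a list of $k$ orthonormal vectors in $\mathbb R^n$. Call a smooth function $H$ on the unit sphere *frustrated* if every frame that minimizes $\sum_iH(\mathbf u_i)$ contains a vector at which $H$ is not stationary. Frustration survives small $C^1$ perturbations of $H$. This is because frames form a compact set, and both minimality and stationarity pass to limits.

The proof has four steps. The first three construct a frustrated function. The fourth realises it as the leading non-Gaussian term of the likelihood.

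#### 3.2.1 The nonlinearity supplies enough polynomials

Let $z$ be standard Gaussian, with density $\gamma$. For Gaussian sources, $f$ is the function $f_0(r)=\log r-\mathrm E\,G(rz)$ of $r=|\mathbf w|$, and

$$rf_0'(r)=1-\mathrm E[rz\,G'(rz)].$$

The function $aG'(a)$ is nondecreasing on $(0,\infty)$, starts at zero, and eventually exceeds 1. So the right-hand side decreases strictly and continuously from 1 to negative values. Thus $f_0$ has exactly one stationary point $r_0$.

Let $\mathrm{He}_m$ be the Hermite polynomials orthogonal under $\gamma$, and put $b_m=\mathrm E[G(r_0z)\mathrm{He}_m(z)]$. The function $G(r_0\,\cdot)$ is even, square integrable under $\gamma$, and not a polynomial. Hence the set

$$\Lambda=\{m\ge4:\ m\text{ even},\ b_m\ne0\}$$

is infinite. Let $\mathcal P$ be the span of $1$ and the monomials $t^m$, $m\in\Lambda$.

By Descartes' rule of signs, a nonzero polynomial with $N$ terms has at most $N-1$ positive zeros, counted with multiplicity. It follows that we can interpolate in $\mathcal P$. Any $N$ conditions on values and consecutive derivatives at positive points can be met using $N$ of its monomials, since the homogeneous system has only the zero solution.

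#### 3.2.2 A generic frame can be made best

Choose a rotation $\mathbf U\in SO(n)$ that has no zero entry and satisfies

$$\sum_{i,j}m_{ij}U_{ij}^2\ne1\tag{7}$$

for every array of nonnegative integers $m_{ij}$ with total $n$ and with some $m_{ij}\ge2$.

Almost every rotation will do. There are finitely many conditions, and each excludes the zeros of an analytic function on the connected manifold $SO(n)$. None of these functions vanishes identically. In particular, if $m_{ij}\ge2$, the sum in (7) is at least 2 at a signed permutation matrix with $|U_{ij}|=1$.

Let $T\subset(0,1)$ be the set of numbers $|U_{ij}|$, and let

$$Z=\{\mathbf u:\ |\mathbf u|=1,\ |u_j|\in T\text{ for all }j\}.$$

This finite set contains the rows of $\mathbf U$. By (7), *the entries of any $\mathbf u\in Z$ have distinct nonzero absolute values*. In particular, a signed permutation is determined by its action on any one $\mathbf u\in Z$.

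We next find $\chi\in\mathcal P$ with

$$\chi=\chi'=0\ \text{ and }\ \chi''=1\ \text{ on }T,\qquad\chi>0\ \text{ on }[0,1]\setminus T.\tag{8}$$

Interpolation gives $\chi_1\in\mathcal P$ satisfying the conditions on $T$. It is positive in a punctured neighbourhood of $T$.

Take also a nonzero combination $\chi_2$ of $1$ and $4|T|$ other monomials of $\mathcal P$ that vanishes to order at least four at each point of $T$. By Descartes' rule, these zeros have order exactly four, there are no other positive zeros, and the constant term is nonzero. After a change of sign, $\chi_2>0$ on $[0,1]\setminus T$. Adding a large multiple of $\chi_2$ to $\chi_1$ gives (8).

The function $H_0(\mathbf u)=\sum_j\chi(u_j)$ is nonnegative on the sphere and vanishes exactly on $Z$. At each point of $Z$ its gradient in $\mathbb R^n$ is zero and its Hessian is $\mathbf I$. Since $Z$ contains a frame, the minimizing frames of $H_0$ are exactly the frames contained in $Z$.

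#### 3.2.3 Only a Hurwitz–Radon frame survives a perturbation

For $\eta_1,\dots,\eta_\ell\in\mathcal P$, define

$$H_\delta(\mathbf u)=H_0(\mathbf u)-\delta\sum_j\eta_{g(j)}(u_j).$$

By interpolation, the numbers $\xi_{g,\tau}=\eta_g'(\tau)$, $\tau\in T$, can be chosen freely. For $\mathbf u\in Z$, let $\boldsymbol\xi(\mathbf u)$ be the vector with entries $\operatorname{sign}(u_j)\,\xi_{g(j),|u_j|}$.

By the implicit function theorem, each $\mathbf u\in Z$ has a fixed neighbourhood on the sphere in which, for small $\delta$, $H_\delta$ has exactly one stationary point. This point is

$$\mathbf u(\delta)=\mathbf u+\delta\left[\boldsymbol\xi(\mathbf u)-(\mathbf u\cdot\boldsymbol\xi(\mathbf u))\,\mathbf u\right]+O(\delta^2).$$

So for orthogonal $\mathbf u,\mathbf v\in Z$,

$$\mathbf u(\delta)\cdot\mathbf v(\delta)=\delta B_{\mathbf{uv}}+O(\delta^2),\qquad B_{\mathbf{uv}}=\boldsymbol\xi(\mathbf u)\cdot\mathbf v+\mathbf u\cdot\boldsymbol\xi(\mathbf v).\tag{9}$$

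Each $B_{\mathbf{uv}}$ is a linear form in the variables $\xi_{g,\tau}$.

**Lemma 2** *If $B_{\mathbf{uv}}$ is identically zero, then $\mathbf v=\mathbf P\mathbf u$ for a signed permutation $\mathbf P$ that preserves each group and satisfies $\mathbf P^{\mathsf T}=-\mathbf P$.*

**Proof:** Fix $j$. The variable $\xi_{g(j),|u_j|}$ appears just once in $\boldsymbol\xi(\mathbf u)\cdot\mathbf v$, with coefficient $\pm v_j\ne0$. It must therefore appear in $\mathbf u\cdot\boldsymbol\xi(\mathbf v)$ too. This means that $|u_j|=|v_{j'}|$ for some $j'$ in the same group.

As the $|u_j|$ are distinct, $\mathbf v=\mathbf P\mathbf u$ for a signed permutation that preserves the groups. Then $\boldsymbol\xi(\mathbf v)=\mathbf P\boldsymbol\xi(\mathbf u)$, and

$$B_{\mathbf{uv}}=\boldsymbol\xi(\mathbf u)\cdot(\mathbf P+\mathbf P^{\mathsf T})\mathbf u.$$

The vector $\boldsymbol\xi(\mathbf u)$ ranges over all of $\mathbb R^n$, so $\mathbf P\mathbf u=-\mathbf P^{\mathsf T}\mathbf u$. Two signed permutations that agree on $\mathbf u$ are equal. ∎

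Now fix the $\xi_{g,\tau}$ so that each of the finitely many forms $B_{\mathbf{uv}}$ that is not identically zero takes a nonzero value. We claim that $H_\delta$ is frustrated for all small $\delta>0$.

Suppose not. Then along a sequence $\delta\to0$ there are minimizing frames made entirely of stationary points. A subsequence converges to a minimizing frame of $H_0$, say $\mathbf u_1,\dots,\mathbf u_k\in Z$. The frames in the subsequence are eventually $\mathbf u_1(\delta),\dots,\mathbf u_k(\delta)$. These vectors are orthogonal, so by (9) each $B_{\mathbf u_i\mathbf u_j}$ with $i\ne j$ takes the value zero. By our choice of the $\xi_{g,\tau}$, these forms are identically zero.

By lemma 2, $\mathbf u_i=\mathbf P_i\mathbf u_1$ for group-preserving signed permutations $\mathbf P_i$, with $\mathbf P_1=\mathbf I$. The only signed permutation taking $\mathbf u_i$ to $\mathbf u_j$ is $\mathbf P_j\mathbf P_i^{\mathsf T}$, so lemma 2 also shows that this matrix is antisymmetric for $i\ne j$. Its conjugate $\mathbf P_i^{\mathsf T}\mathbf P_j$ is then antisymmetric too, which is (6).

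Restricting the $\mathbf P_i$ to any one group gives a Hurwitz–Radon family. So $k\le\rho(n_g)$ for every $g$, a contradiction.

We have thus found $h_1,\dots,h_\ell\in\mathcal P$ for which

$$H(\mathbf u)=\sum_jh_{g(j)}(u_j)\tag{10}$$

is frustrated.

#### 3.2.4 Nearly Gaussian sources inherit the frustration

Choose $M\in\Lambda$ greater than all the degrees of the $h_g$. Add $\theta b_Mt^M$ to each $h_g$, with $\theta>0$ so small that $H$ remains frustrated. Write $h_{g,m}$ for the coefficient of $t^m$ in $h_g$, and define

$$\psi_g=\sum_{m\in\Lambda}\frac{h_{g,m}}{b_m}\mathrm{He}_m,\qquad p_g=\gamma\,(1+\epsilon\psi_g).\tag{11}$$

Both $\psi_g$ and $\psi_g-\psi_g''$ are even polynomials with leading coefficient $\theta$, so both are bounded below. For small $\epsilon>0$ it follows that $p_g$ is positive, and that

$$(\log p_g)''\le-1+\frac{\epsilon\psi_g''}{1+\epsilon\psi_g}<0.$$

Since $\psi_g$ is orthogonal to $1$ and $t^2$, $p_g$ has unit mass and unit variance. These densities are uniformly bounded, and they tend to $\gamma$ in total variation as $\epsilon\to0$.

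Let $\mathbf z$ be a standard Gaussian vector. For the sources (11), $f$ is a polynomial in $\epsilon$ whose coefficients are $C^1$ functions of $\mathbf w\neq0$:

$$f(\mathbf w)=f_0(|\mathbf w|)-\epsilon K(\mathbf w)+O(\epsilon^2),\qquad K(\mathbf w)=\sum_j\mathrm E\left[G(\mathbf w\cdot\mathbf z)\,\psi_{g(j)}(z_j)\right].\tag{12}$$

For a unit vector $\mathbf u$ we have the standard identity $\mathrm E[\mathrm{He}_m(z_j)\mid\mathbf u\cdot\mathbf z]=u_j^m\,\mathrm{He}_m(\mathbf u\cdot\mathbf z)$. Hence

$$K(r_0\mathbf u)=H(\mathbf u)+\text{const}.\tag{13}$$

Suppose that along a sequence $\epsilon\to0$ the likelihood has a maximum with orthogonal rows $r_i\mathbf u_i$, where $|\mathbf u_i|=1$. The maximum values are bounded below, so by (5) the $r_i$ stay in a compact subset of $(0,\infty)$. Pass to a subsequence along which all the $r_i$ and $\mathbf u_i$ converge.

By lemma 1, $\nabla f(r_i\mathbf u_i)=0$. The radial part of this equation gives $f_0'(r_i)\to0$, so $r_i\to r_0$. The term $f_0$ contributes nothing to the tangential part. Dividing that part by $\epsilon$ and using (13), we find that the limit of each $\mathbf u_i$ is a stationary point of $H$.

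Now compare the maximum with the matrix whose rows are $r_i\mathbf v_i$, where $(\mathbf v_i)$ is any frame. Both matrices have $\mathbf C=\mathbf I$, and the terms $f_0(r_i)$ cancel. This leaves

$$\sum_iK(r_i\mathbf u_i)\le\sum_iK(r_i\mathbf v_i)+O(\epsilon).$$

So the limiting frame minimizes $\sum_iH(\mathbf u_i)$ and consists of stationary points. This is impossible, because $H$ is frustrated. Hence for all small $\epsilon>0$ every maximum has correlated outputs. ∎

### 3.3 Comments

1. **Polynomials must be excluded.** For $G(a)=a^4$ and a common source density with fourth cumulant $\kappa_4$, we have $\mathrm E\,G(\mathbf w\cdot\mathbf s)=3|\mathbf w|^4+\kappa_4\sum_jw_j^4$. So $f$ has a maximum along an axis or along $(1,\dots,1)$. If a Hadamard matrix of order $n$ exists, as it does for $n=12$, then by (4) a multiple of it or of $\mathbf I$ maximizes $L$.

2. **High kurtosis does not prevent shear.** Let $\phi$ be bounded. Multiply each source in (b), independently and with probability $R^{-3}$, by a large factor $R$, and restore unit variance. As $R\to\infty$ the kurtosis tends to infinity, while the sources converge in mean and their densities stay uniformly bounded. So $f$ converges locally uniformly, and (5) holds uniformly. A limit of uncorrelated maxima would be an uncorrelated maximum for the original sources. The conclusion of (b) therefore holds for all large $R$.

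3. **The pointwise statement is special to the plane.** MacKay proves that removing the shear from *any* $2\times2$ matrix increases the likelihood. Suppose this held for some $k=n\ge3$. Rescaling two rows of a shearless matrix by $e^{\pm\zeta}$ and differentiating at $\zeta=0$ shows that $\mathbf w\cdot\nabla f$ agrees at any two orthogonal vectors of equal length. Any two vectors have a common perpendicular, so $\mathbf w\cdot\nabla f$ depends only on $|\mathbf w|$. Integrating along rays, so does $\mathrm E\,G(\mathbf w\cdot\mathbf s)$. The likelihood then cannot distinguish one rotation from another.

## 4 Demonstration: three light-tailed sources

The densities (11) were built for the purpose. In three dimensions no such care is needed.

Call a source density $p$ *light-tailed* if it is not Gaussian, is nonincreasing on $[0,\infty)$, and has $\log p(\sqrt x)$ concave in $x\geq0$, the value $-\infty$ being allowed. This reverses MacKay's heavy-tail condition, and is the strong sub-Gaussianity of Palmer *et al.* (2010). It holds for the uniform density, and for densities proportional to $\exp(-c|s|^\nu)$ with $\nu>2$.

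**Theorem 2** *Let $k=n=3$, let the sources have a common light-tailed density, and let $\phi(a)=-\tanh(\beta a)$ with $0<\beta<\infty$. Then every local maximum of $L$ has correlated outputs.*

Comment: if one source is added or removed, theorem 1 makes the correlations at the global maximum exactly zero.

### 4.1 Proof

We first describe the stationary points of $f$, for any $n$. The exchange argument used is related to MacKay's treatment of rotations, and to the inequalities of Latała and Oleszkiewicz (1995) for uniform variables. We then apply the usual stability calculation (Amari *et al.* 1997).

#### 4.1.1 A stationary row has nonzero entries of equal size

On the interior of the support of $p$, define the Stein kernel

$$\omega(s)=\frac1{p(s)}\int_{|s|}^\infty t\,p(t)\,dt=\frac12\int_0^\infty\frac{p(\sqrt{s^2+x})}{p(s)}\,dx.$$

Integration by parts gives $\mathrm E[s\Phi(s)]=\mathrm E[\omega(s)\Phi'(s)]$ whenever $\Phi'$ is bounded. In particular $\mathrm E\,\omega=1$.

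By concavity, $\omega$ is nonincreasing in $|s|$. It is not constant. If it were, then $p'=-sp$ on the support and $p$ would tend to zero at its ends, making $p$ Gaussian.

We now have

$$\frac{\partial f}{\partial w_j}=w_j\left(\frac1{|\mathbf w|^2}-D_j\right),\qquad D_j=\mathrm E\left[\omega(s_j)\,G''(\mathbf w\cdot\mathbf s)\right].\tag{14}$$

We claim that $D_i>D_j$ whenever $|w_i|>|w_j|$. Put

$$\Gamma(x)=\mathrm E\,G''\Big(x+\sum_{l\ne i,j}w_ls_l\Big).$$

The function $G''(x)=\beta/\cosh^2(\beta x)$ is even and strictly decreasing in $|x|$. Convolution with a centred uniform density preserves this property, and $p$ is a mixture of such densities. So $\Gamma$ has the property too. Exchanging $s_i$ and $s_j$ gives

$$D_i-D_j=\tfrac12\mathrm E\Big[\big(\omega(s_i)-\omega(s_j)\big)\big(\Gamma(w_is_i+w_js_j)-\Gamma(w_is_j+w_js_i)\big)\Big].$$

The squares of the two arguments of $\Gamma$ differ by $(w_i^2-w_j^2)(s_i^2-s_j^2)$. So the product is nonnegative, and it is positive whenever $\omega(s_i)\ne\omega(s_j)$. This proves the claim.

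At a stationary point, (14) gives $D_j=1/|\mathbf w|^2$ for every nonzero entry. These entries therefore have equal absolute values. If there is also a zero entry $w_j$, then $D_j=\mathrm E\,G''(\mathbf w\cdot\mathbf s)$, and the claim gives

$$\lambda(\mathbf w)\equiv|\mathbf w|^2\,\mathrm E\,G''(\mathbf w\cdot\mathbf s)<1.\tag{15}$$

#### 4.1.2 Three such rows are unstable

Suppose that a local maximum has orthogonal rows. By lemma 1, each row is stationary.

Two rows with three nonzero entries of equal size cannot be orthogonal, so at least two rows contain a zero. If both of these have exactly two nonzero entries, orthogonality forces their supports to coincide, and the third row lies along an axis. So in every case some row, say $\mathbf w_1$, lies along an axis.

Then $\mathbf w_2$ vanishes in that coordinate. The outputs $a_1$ and $a_2$ are independent, and both rows satisfy (15). Put $c=|\mathbf w_1|/|\mathbf w_2|$, and replace the two rows by $\mathbf w_1+tc\,\mathbf w_2$ and $\mathbf w_2-(t/c)\,\mathbf w_1$. The determinant is multiplied by $1+t^2$, and Taylor expansion shows that $L$ changes by

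$$t^2\left(1-\frac{\lambda(\mathbf w_1)+\lambda(\mathbf w_2)}2\right)+o(t^2).$$

This is positive for small $t\ne0$, a contradiction. ∎

### 4.2 Comment

Light tails alone could not have proved theorem 1. At a stationary point with $w_j=0$, equation (15) gives $\partial^2f/\partial w_j^2>0$. So a maximum of $f$ has all its entries equal in size. Whenever a Hadamard matrix of order $n$ exists, a multiple of it therefore maximizes $L$, and light-tailed sources give uncorrelated outputs.

## 5 Many sources

Let $k=n$, and let all the sources have one fixed density $p$. Define the price of whitening,

$$\Delta_n=\max_{\mathbf W}L(\mathbf W)-\max_{\mathbf W\text{ shearless}}L(\mathbf W).$$

The likelihood is a sum over $n$ units, and shear provides about $n^2/2$ extra parameters. Since $\rho(n)$ grows at most logarithmically, one might expect $\Delta_n$ to be proportional to $n$. In fact it is bounded.

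**Theorem 3** *Let $\phi$ extend to a bounded analytic function on a strip about the real axis. Let $p$ have moments of all orders, and let only finitely many of its even cumulants $\kappa_{2m}$ vanish. Then there is a constant $c(p,G)$ such that, for every $n$ and every maximum of $L$,*

$$\Delta_n\le c(p,G)\qquad\text{and}\qquad\sum_{i\ne j}C_{ij}^2\le c(p,G).\tag{16}$$

Comment: the theorem covers tanh with any finite gain, and the Student model. No even cumulant of the uniform or biexponential density vanishes. It is not assumed that the maximum separates the sources.

### 5.1 Proof

We show that a single unit with unlimited sources at its disposal does best by using finitely many of them, together with Gaussian noise. A Hurwitz–Radon family of fixed order then supplies enough orthogonal near-copies of this unit.

By Cauchy's estimates, every derivative of $G$ is bounded on the real line.

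#### 5.1.1 A best unit exists

For a square-summable sequence $\mathbf w$ and a number $\sigma\ge0$, not both zero, define

$$y=\sum_jw_js_j+\sigma z,\qquad r^2=|\mathbf w|^2+\sigma^2,\qquad f(\mathbf w,\sigma)=\log r-\mathrm E\,G(y),$$

where $z$ is an independent standard Gaussian. The bound (5) holds with $r$ in place of $|\mathbf w|$. For finite sums we count $z$ as one more source, and infinite sums follow because $G$ is Lipschitz. So $f^*=\sup f(\mathbf w,\sigma)$ is finite, and in seeking it we may confine $r$ to a compact subinterval of $(0,\infty)$.

The first three moments of $s_j$ and $z$ agree. By Taylor's theorem, replacing $w_js_j$ with a Gaussian of the same variance changes $f$ by at most $c_1w_j^4$, where $c_1$ depends only on $p$ and $G$. Replacing terms one at a time, as in Lindeberg's method, we find that replacing all the terms in a set $J$ changes $f$ by at most

$$c_1\sum_{j\in J}w_j^4.\tag{17}$$

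We may assume $w_1\ge w_2\ge\dots\ge0$, so that $\sum_{j>m}w_j^4\le r^4/m$. The set of such pairs $(r,\mathbf w)$ with $|\mathbf w|\le r$ is compact under coordinatewise convergence. By (17), $f$ is on this set a uniform limit of continuous functions of $(r,w_1,\dots,w_m)$. So it is continuous, and it attains the value $f^*$ at some $(\mathbf w,\sigma)$.

#### 5.1.2 The best unit uses finitely many sources

Differentiating with respect to $w_j$ at this maximum gives $\mathrm E[s_jG'(y)]=w_j/r^2$.

We use the cumulant expansion (Lytova and Pastur 2009, proposition 3.1). If $\Phi$ has $N+1$ bounded continuous derivatives and $\mathrm E|s|^{N+2}<\infty$, then

$$\left|\mathrm E[s\Phi(s)]-\sum_{l=0}^N\frac{\kappa_{l+1}}{l!}\mathrm E\,\Phi^{(l)}(s)\right|\le c_N\,\mathrm E|s|^{N+2}\sup|\Phi^{(N+1)}|.$$

Put $A(x)=\mathrm E\,G(x+y)$. Apply the expansion to $s_j$, conditioning on the other variables. For every $M$ we obtain

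$$\frac{w_j}{r^2}=\sum_{m=1}^M\frac{\kappa_{2m}A^{(2m)}(0)}{(2m-1)!}\,w_j^{2m-1}+O(w_j^{2M}).\tag{18}$$

Neither the coefficients nor the implied constant depend on $j$.

Suppose that infinitely many $w_j$ are nonzero. They tend to zero, so (18) forces $\kappa_{2m}A^{(2m)}(0)=0$ for every $m\ge2$. The function $A$ is even and real analytic, so by the hypothesis on the cumulants it is a polynomial. Its derivative is bounded and odd, so $A$ is constant. But $A(x)\to\infty$ as $x\to\infty$, because $G$ is nonnegative and tends to infinity. This is a contradiction.

Hence the best unit has only finitely many nonzero weights, say $w_1,\dots,w_m$.

#### 5.1.3 Near-copies of the best unit fill a shearless matrix

Fix $N$ with $\rho(N)\ge m+1$, and take a Hurwitz–Radon family $\mathbf P_0,\dots,\mathbf P_m$ of signed permutation matrices of order $N$. No two of them have a nonzero entry in the same position, because $\mathbf P_i^{\mathsf T}\mathbf P_j$ has zero diagonal.

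For $n\ge N$, put $b=\lfloor n/N\rfloor$. Let $\mathbf Q$ be the $b\times b$ Hartley matrix,

$$Q_{jl}=\frac{\cos(2\pi jl/b)+\sin(2\pi jl/b)}{\sqrt b}.$$

It is symmetric and orthogonal, and $Q_{jl}^2\le2/b$. Define

$$\mathbf W_0=\sum_{j=1}^mw_j\,\mathbf P_j\otimes\mathbf I_b+\sigma\,\mathbf P_0\otimes\mathbf Q.\tag{19}$$

By (6) and the symmetry of $\mathbf Q$, all the cross terms in $\mathbf W_0^{\mathsf T}\mathbf W_0$ cancel, leaving $r^2\mathbf I$.

Up to signs and zeros, each row of $\mathbf W_0$ consists of $w_1,\dots,w_m$ and, in other positions, $\sigma$ times a row of $\mathbf Q$. By (17), each row has $f\ge f^*-2c_1\sigma^4/b$. The total shortfall over the $Nb$ rows is therefore at most $2c_1\sigma^4N$.

Complete $\mathbf W_0$ to an $n\times n$ matrix with a diagonal block $r\mathbf I$ of order less than $N$. For $n<N$, use this block alone. The result is shearless, and it has

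$$L\ge nf^*-c_2,$$

with $c_2$ independent of $n$.

On the other hand, (4) gives $L(\mathbf W)\le nf^*+\frac12\log\det\mathbf C$ for every $\mathbf W$. Hence $\Delta_n\le c_2$, and at every maximum $-\log\det\mathbf C\le2c_2$.

The eigenvalues $\mu_i$ of $\mathbf C$ sum to $n$, so

$$\sum_i(\mu_i-1-\log\mu_i)\le2c_2.$$

Each term is nonnegative, so every $\mu_i$ is at most some $\bar\mu\ge1$ that depends only on $c_2$. On $(0,\bar\mu]$ we have $(\mu-1)^2\le2\bar\mu^2(\mu-1-\log\mu)$. Therefore

$$\sum_{i\ne j}C_{ij}^2=\sum_i(\mu_i-1)^2\le4\bar\mu^2c_2.\qquad∎$$

### 5.2 Comments

1. Under the assumptions of section 2 alone, we still have $\Delta_n/n\to0$. By (5), the supremum of $f$ over vectors of all finite lengths is finite. Take a vector within $\epsilon$ of this supremum and use (19) with $\sigma=0$. This gives $\Delta_n\le\epsilon n+O_\epsilon(1)$.

2. The densities in theorem 1(b) depend on $n$, and the correlations they produce may be small. I do not know whether a single density produces shear for every $n$ other than 1, 2, 4 and 8, or whether the condition on the cumulants in theorem 3 is needed.

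## References

Ablin, P., Cardoso, J.-F., and Gramfort, A. (2018) Faster ICA under orthogonal constraint. In *Proceedings of ICASSP 2018*. arXiv:1711.10873.

Amari, S., Chen, T.-P., and Cichocki, A. (1997) Stability analysis of learning algorithms for blind source separation. *Neural Networks* **10** (8): 1345–1351.

Bell, A. J., and Sejnowski, T. J. (1995) An information-maximization approach to blind separation and blind deconvolution. *Neural Computation* **7** (6): 1129–1159.

Benveniste, A., Goursat, M., and Ruget, G. (1980) Robust identification of a nonminimum phase system: blind adjustment of a linear equalizer in data communications. *IEEE Transactions on Automatic Control* **25** (3): 385–399.

Cardoso, J.-F. (2003) Dependence, correlation and Gaussianity in independent component analysis. *Journal of Machine Learning Research* **4**: 1177–1203.

Cardoso, J.-F. (2022) Independent component analysis in the light of information geometry. arXiv:2212.10429.

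Everson, R., and Roberts, S. (1999) Independent component analysis: a flexible nonlinearity and decorrelating manifold approach. *Neural Computation* **11** (8): 1957–1983.

Forré, P. (2026) Foundations of independent component analysis. arXiv:2608.13229.

Ge, F., and Ma, J. (2010) Spurious solution of the maximum likelihood approach to ICA. *IEEE Signal Processing Letters* **17** (7): 655–658.

Geramita, A. V., and Pullman, N. J. (1974) A theorem of Hurwitz and Radon and orthogonal projective modules. *Proceedings of the American Mathematical Society* **42**: 51–56.

Hurwitz, A. (1923) Über die Komposition der quadratischen Formen. *Mathematische Annalen* **88**: 1–25.

Latała, R., and Oleszkiewicz, K. (1995) A note on sums of independent uniformly distributed random variables. *Colloquium Mathematicum* **68**: 197–206.

Lytova, A., and Pastur, L. (2009) Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. *Annals of Probability* **37** (5): 1778–1840.

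MacKay, D. J. C. (1999) Maximum likelihood and covariant algorithms for independent component analysis. Manuscript, version 3.8, Cavendish Laboratory, University of Cambridge.

Palmer, J. A., Kreutz-Delgado, K., and Makeig, S. (2010) Strong sub- and super-Gaussianity. In *Latent Variable Analysis and Signal Separation*. Springer.

Radon, J. (1922) Lineare Scharen orthogonaler Matrizen. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg* **1**: 1–14.

Risk, B. B., Matteson, D. S., and Ruppert, D. (2019) Linear non-Gaussian component analysis via maximum likelihood. *Journal of the American Statistical Association* **114**: 332–343.

Rudelson, M., and Vershynin, R. (2015) Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices* **2015** (19): 9594–9617.

Saito, N. (2003) The generalized spike process, sparsity, and statistical independence. In *Modern Signal Processing*, MSRI Publications **46**.
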